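# Model-Agnostic FDR Control without a Covariate Model via Mirror Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing finite-sample FDR guarantees for trained neural networks require a model for the covariates, and with no assumption on the covariates the problem has no solution. We determine what can be discovered when all that is known is a noise floor: the covariates are an arbitrary latent vector plus independent Gaussian variation of at least a known size. When the Gaussian mirror perturbation has that size, the product of any network's outputs on the two mirror branches has nonnegative mean under the null. This gives finite-sample FDR control for every architecture, response law and dimension, including lag blocks of a single nonstationary time series. We prove that this test is complete. In the presence of many more than $\log n$ independent nuisance features, a selection can be made by some valid procedure if and only if it can be made by mirror products. In additive noise models, under a mild condition on the noise, every relevant feature is discoverable at any signal strength, unless it enters affinely and the noise is as smooth as a Gaussian. For Gaussian linear models we find the sharp signal threshold and attain it in polynomial time.

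## 1 Introduction

Selecting the inputs of a neural network with a guarantee on the false discovery rate (FDR) currently requires strong knowledge of the covariates. Model-X knockoffs [4] accept any importance score but need the covariate distribution, exactly or approximately [5]. Conditional knockoffs [6] relax this to certain parametric families, and knockoffs for time series [7] add weak dependence conditions. Gaussian mirrors [2, 3] were designed to avoid such knowledge. Han, Chen and Fu [1] extend them to grouped features, such as the lag blocks that feed a recurrent network, and seek a method that is agnostic about both the network and the covariate distribution. They prove asymptotic FDR control for linear models. For trained networks they leave the guarantee open, because a network can predict well while attributing importance to null features. The closest theorem for deep networks that we know, due to Sawaya [8], is asymptotic and assumes a multi-index model with a rotation-invariant design.

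Let $X=(X_1,\dots,X_p)$ have blocks $X_j\in\mathbb R^m$, and let $Y\in\mathbb R$. The grouped null hypotheses are
$$H_{0,j}:\ Y\perp X_j\mid X_{-j}.$$
With no restriction on the continuous law of $(X,Y)$, no valid test of $H_{0,j}$ has power [9]. So the useful question is how little one can assume, and what can then be found.

We assume only that
$$X=W+\sigma Z,\qquad Z\sim N(0,I_{pm})\ \text{independent of }W, \tag{1}$$
where $\sigma>0$ is known and the law of $W$ is arbitrary. The law of $Y$ given $X$ is also arbitrary. Nothing about $W$ is estimated.

Add and subtract fresh Gaussian noise $\sigma\xi$ on a set of null features. The two mirror branches are $W+\sigma(Z+\xi)$ and $W+\sigma(Z-\xi)$. They are independent and identically distributed given $W$, the other features and the response. The product of any function's values on the two branches therefore has nonnegative mean, and a network that makes this mean negative refutes the null. We call this inequality *mirror positivity*. Our main result is that in high dimensions it accounts for everything that valid procedures can discover.

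The paper makes three contributions. It gives finite-sample FDR control for arbitrary trained networks under (1) (Theorem 2). It characterizes, for every joint law, the selections that any valid procedure can make in high dimensions, and shows that mirror products achieve all of them (Theorems 1, 3 and 4). It then evaluates this characterization for additive noise models and linear models (Theorems 5 and 7). The algorithms are in Appendix A and all proofs are in Appendix B.

**Notations:** For $S\subseteq[p]$, $x_S$ and $x_{-S}$ are the blocks inside and outside $S$, and $x_{[S]}$ is $x$ with the blocks outside $S$ set to zero. The null and relevant features are $\mathcal S_0$ and $\mathcal S_1$. We write $\mathrm{FDP}_S(R)=|R\cap S|/(|R|\vee1)$, so a selection $\widehat{\mathcal S}$ has FDR equal to $\mathbb E\,\mathrm{FDP}_{\mathcal S_0}(\widehat{\mathcal S})$. The target level is $q\in(0,1)$, and $\nabla_j$ is the gradient in block $j$.

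## 2 Background

### 2.1 Mirror Statistics

The neural mirrors of [1, 3] replace block $j$ by two branches $X_j\pm\widetilde Z_jG_j$. The perturbation $G_j$ is tuned to make the branches nearly independent given $X_{-j}$. Selection then relies on sign symmetry of the null importance statistics. Symmetry is hard to establish after training, and symmetric margins alone do not control the FDR under dependence [10].

We fix the perturbation at $\sigma$ and obtain independence given the unobserved $W$. The independence of $Z+\xi$ and $Z-\xi$ is also the basis of data fission [11] and the coupled bootstrap [12]. We need no symmetry of any trained statistic.

### 2.2 Hardness of Conditional Independence Testing

Shah and Peters [9] prove their impossibility theorem by hiding the tested variable in the remote digits of the conditioning variable. Known ways around it assume smooth conditional distributions [13], accurately estimable regressions [9], or an estimable factor structure [14]. Assumption (1) rules out hiding in digits, but it leaves all the dependence in $W$ unrestricted. We show that $W$ can still be hidden, by a random code, and that $Z$ cannot.

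## 3 Method for Neural Networks

### 3.1 Noise Floor and Mirror Positivity

Let $\mathcal Q_\sigma$ be the set of laws of $(X,Y)$ whose covariates have a representation (1). It contains all Gaussian designs with covariance at least $\sigma^2I$ and all mixtures of them. It also contains nonlinear factor models with Gaussian idiosyncratic terms, such as the neural simulation design of [1], where $\sigma=1$. A floor $\sigma$ implies every smaller floor, so a lower bound on the noise level is enough.

**Definition 1.** A set $S\subseteq[p]$ is *maskable* under a law $Q$ if
$$(X,Y)\overset d=(X'+\sigma Z_{[S]},\,Y')$$
for some $(X',Y')$ independent of the standard Gaussian vector $Z$. The family of maskable sets is $\mathcal N(Q)$.

Subsets of maskable sets are maskable. For $Q\in\mathcal Q_\sigma$, the null set $\mathcal S_0$ is maskable. Indeed, $X$ has a positive density, so the individual nulls imply $Y\perp X_{\mathcal S_0}\mid X_{-\mathcal S_0}$. We can therefore generate $Y$ from $X_{-\mathcal S_0}$, independently of $Z_{\mathcal S_0}$.

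For a bounded function $g(x,y)$ and an independent $\xi\sim N(0,I_{pm})$, define the *mirror product*
$$M_S(g)=\mathbb E\big[g(X+\sigma\xi_{[S]},Y)\;g(X-\sigma\xi_{[S]},Y)\big].$$
Call a countable class $\mathcal G$ of $[-1,1]$-valued functions *universal* if, for every probability measure $\mu$, it is $L^2(\mu)$-dense among measurable $[-1,1]$-valued functions. Sigmoid networks with rational weights and clipped output form such a class [15].

**Theorem 1.** *For every law $Q$, every set $S$ and every universal class $\mathcal G$, the following are equivalent.*

*(a) $S$ is maskable.*

*(b) $M_S(g)\ge0$ for every bounded measurable $g$.*

*(c) $M_S(g)\ge0$ for every $g\in\mathcal G$.*

Theorem 1 says that every set that is not maskable has a network as a witness. The proof reduces (b) to Bochner's criterion for a deconvolved characteristic function. The same criterion is used to detect nonclassical light in quantum optics [16].

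Two examples show what a negative product measures. In a linear model with coefficient $\theta$ and noise variance $v$, the unclipped residual $g=y-\theta^\top x$ has $M_S(g)=v-\sigma^2\|\theta_S\|^2$. Next, let $s(x_{-j},y)\in\{\pm1\}$, and let $g$ equal $\sin(\omega^\top x_j/2)$ when $s=1$ and $\cos(\omega^\top x_j/2)$ when $s=-1$. Then
$$M_{\{j\}}(g)=\tfrac12\Big(e^{-\sigma^2\|\omega\|^2/2}-\mathbb E\big[s\cos(\omega^\top X_j)\big]\Big).$$
In both cases the product is negative when the response tracks the feature more closely than the feature's own noise would allow.

### 3.2 Finite-Sample FDR Control

We split the data into a training part and $n$ held-out rows $(X_t,Y_t)$, under either of two sampling schemes.

- **Independent rows.** All rows are i.i.d. from some $Q\in\mathcal Q_\sigma$. Put $b=1$.
- **Lagged rows.** We observe one trajectory $x_t=w_t+\sigma z_t\in\mathbb R^p$. The $z_t$ are i.i.d. $N(0,I_p)$ and independent of an arbitrary process $(w_t)$. Block $j$ of row $t$ is $(x_{t,j},\dots,x_{t-m+1,j})$. The set $\mathcal S_0$ is null in the sense that the response path is independent of its feature paths given the other feature paths. Training uses only times before the held-out windows. Put $b=m$, and take $n$ divisible by $b$.

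Training returns a finite collection $\mathcal T$ of pairs $(S,g)$ with $|g|\le1$. One natural choice is a network for each feature, trained to minimize its mirror product. For $0<\delta<q$ and i.i.d. standard Gaussian $\xi_t$, set
$$\widehat M_S(g)=\frac1n\sum_{t=1}^n g(X_t+\sigma\xi_{t,[S]},Y_t)\,g(X_t-\sigma\xi_{t,[S]},Y_t),\qquad \lambda=\sqrt{\frac{2b\log(|\mathcal T|/\delta)}{n}}.$$
A set $S$ is *refuted* if $\widehat M_S(g)\le-\lambda$ for some $(S,g)\in\mathcal T$. Let $\widehat{\mathcal N}$ be the family of sets that contain no refuted set. As in closed testing [17], Algorithm 1 may return any selection, possibly randomized, such that
$$\max_{S\in\widehat{\mathcal N}}\ \mathbb E\big[\mathrm{FDP}_S(\widehat{\mathcal S})\mid\text{data},\xi\big]\le q-\delta. \tag{2}$$
The *singleton rule*, which selects $j$ whenever $\{j\}$ is refuted, always satisfies (2).

**Theorem 2.** *Under either sampling scheme, Algorithm 1 has FDR at most $q$, for all $n,p,m$ and every training method. For independent rows, with probability at least $1-\delta$, no maskable set is refuted and every $(S,g)\in\mathcal T$ with $M_S(g)\le-2\lambda$ leads to a refutation.*

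Validity needs no stationarity, mixing, sure screening or accuracy of the network. A witness with $M_S(g)=-\Delta$ is detected from $8\Delta^{-2}\log(|\mathcal T|/\delta)$ independent rows, whatever the dimension.

### 3.3 High-Dimensional Optimality

Call a procedure that uses $n$ independent rows *valid* if its FDR is at most $q$ for every $Q\in\mathcal Q_\sigma$. The procedure may be arbitrary, and we place no limit on its computation. For independent copies $W,W'$ of the latent vector, define
$$\kappa_S=\mathbb E\exp\Big(-\frac{\|W_{-S}-W'_{-S}\|^2}{8\sigma^2}\Big).$$

**Theorem 3.** *Let $Q\in\mathcal Q_\sigma$ and $S\in\mathcal N(Q)$. Every valid procedure satisfies*
$$\mathbb E_Q\,\mathrm{FDP}_S(\widehat{\mathcal S})\le q+2\sqrt{n^3\kappa_S}.$$

If $X_{-S}$ includes $d$ independent $N(0,\tau^2)$ coordinates with $\tau>\sigma$, then
$$\kappa_S\le\Big(1+\frac{\tau^2-\sigma^2}{2\sigma^2}\Big)^{-d/2}. \tag{3}$$
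So order $\log n$ such coordinates already force every valid procedure to treat each maskable set as null, even when its features are relevant. Theorems 1–3 combine into our main result.

**Theorem 4.** *Fix any $Q_0\in\mathcal Q_\sigma$ with $k$ features and any $\tau>\sigma$. Let $Q_n$ add $p_n-k$ independent $N(0,\tau^2I_m)$ features, where $p_n/\log n\to\infty$ and $\log p_n=o(n)$.*

*(a) Let $\pi$ be a distribution on subsets of $[k]$. There is a sequence of valid procedures whose output under $Q_n$ converges in law to $\pi$ if and only if*
$$\max_{S\in\mathcal N(Q_0)}\ \mathbb E_{R\sim\pi}\,\mathrm{FDP}_S(R)\le q. \tag{4}$$
*When (4) holds, the procedures can be taken to be Algorithm 1.*

*(b) There are collections $\mathcal T_n$, depending only on $n,p_n,m$, such that $\mathbb P(\widehat{\mathcal N}=\mathcal N(Q_n))\to1$ for every $Q_0$, with $\delta=1/n$.*

Theorem 4 holds for each joint law separately and loses no constant. In this regime, knockoffs, attribution scores and other tools can add no discovery to those of mirror products while remaining valid over $\mathcal Q_\sigma$.

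### 3.4 Additive Noise Models

It remains to find out which relevant features are maskable. In additive noise models there are very few.

**Theorem 5.** *Let $X$ satisfy (1) and let $Y=f(X)+\varepsilon$, with $f$ measurable and $\varepsilon$ independent of $X$. Assume the characteristic function $\phi_\varepsilon$ does not have compact support. If $j$ is relevant and $\{j\}$ is maskable, then both of the following hold.*

*(i) For each sub-feature of block $j$ and almost every value of the other coordinates, $f$ agrees almost everywhere with an affine function of that sub-feature.*

*(ii) $|\phi_\varepsilon(s)|\le Ce^{-cs^2}$ for some $C,c>0$ and all $s$.*

The exception resembles those in errors-in-variables regression [18, 19] and causal discovery [20]. Here the covariate law is arbitrary beyond (1), and $f$ needs no regularity. Condition (ii) fails for Laplace, logistic, Student and uniform noise. Condition (i) fails for the $\tanh$ response used in [1].

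**Corollary 1.** *Let $Y=f(X_D)+\varepsilon$ with $\varepsilon$ as in Theorem 5. Fix $|D|$, $f$ and the law of $(X_D,\varepsilon)$. Suppose that $f$ depends on every block in $D$ and that (i) or (ii) fails for each of them. Let the other features be arbitrary subject to (1), with $\log p=o(n)$. Then, for independent rows, the singleton rule with the collections $\mathcal T_n$ is valid and satisfies $\mathbb P(\widehat{\mathcal S}=\mathcal S_1)\to1$.*

## 4 Method for Linear Models and Weak Signals

### 4.1 Null Importance over the Rashomon Set

When single features are maskable, discoveries must come from refuting large sets, and there are exponentially many of these. We now give a shortcut that adds up evidence across features.

For a function $h$ and an $\mathbb R^m$-valued *critic* $g_j$, define
$$T_j(h,g_j)=2\langle g_j,\nabla_jh\rangle-\sigma^{-2}\|g_j\|^2-\|\nabla g_j\|_F^2 .$$
Throughout this section, $h$ and $g_j$ are continuously differentiable in $x$ with bounded derivatives, and $g_j$ is bounded. The importance of block $j$ for a predictor $f(x)$ is
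$$\nu_j(f)=\sup_{g_j}\mathbb E\,T_j(f,g_j),$$
where the supremum runs over critics $g_j(x)$. This is a squared negative Sobolev norm of $\nabla_jf$.

**Proposition 1.** *Let $Q\in\mathcal Q_\sigma$, $\mathbb EY^2<\infty$ and $f^*=\mathbb E[Y\mid X]$. Let $f$ be square integrable and continuously differentiable with bounded gradient. Then $\nu_j(f)\ge\sigma^2\|\mathbb E\nabla_jf\|^2$, and $\nu_j(f)>0$ whenever $f$ depends on block $j$. Moreover,*
$$\sum_{j\in\mathcal S_0}\nu_j(f)\le\mathbb E\,(f(X)-f^*(X))^2 .$$

Condition (R1) of [1] asks that every near-optimal network give vanishing importance to each null feature. Proposition 1 proves this for $\nu_j$ in place of the SHAP derivative, and bounds the sum over all null features by the excess risk. Related derivative bounds for independent inputs appear in [21].

For selection, train $h(x,y)$ and critics $g_j(x,y)$ with known bounds $|h|\le B_0$ and $|T_j|\le B_j$. A clipped residual is a natural choice of $h$. With bars denoting held-out averages, put
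$$\lambda'=\sqrt{\frac{2b\log((p+1)/\delta)}n},\qquad\widehat\nu_j=\overline{T_j}-B_j\lambda',\qquad\widehat\eta=\overline{h^2}+B_0^2\lambda'.$$
Algorithm 2 selects the features with $\widehat\nu_j\ge t_q$, where
$$t_q=\min\Big\{t\in\{\widehat\nu_1,\dots,\widehat\nu_p\}:\ t>0,\ \ \frac{\widehat\eta/t}{\#\{j:\widehat\nu_j\ge t\}}\le q-\delta\Big\} \tag{5}$$
and $\min\emptyset=\infty$. The quantity $\widehat\eta/t$ takes the place of the count of negative statistics in the usual mirror threshold. The rule has the form of e-BH [22].

**Theorem 6.** *Under either sampling scheme, Algorithm 2 has FDR at most $q$, for all $n,p,m$ and every training method.*

### 4.2 Sharp Threshold for Linear Models

Let $Y=\theta^\top X+\varepsilon$ with independent noise $\varepsilon\sim N(0,v)$, and let $\theta$ have $k$ nonzero blocks of equal norm. Keep $\sigma$, $v$ and
$$\Lambda=\sigma^2\|\theta\|^2/v>0$$
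fixed. Take independent rows, with $n,k\to\infty$, $(p-k)/\log n\to\infty$ and $\log p=o(n)$.

**Theorem 7.** *(a) Let $X\sim N(0,\tau^2I)$ with fixed $\tau>\sigma$. A set $S$ is maskable if and only if $\sigma^2\|\theta_S\|^2\le(1-\sigma^2/\tau^2)v$. Every sequence of valid procedures satisfies*
$$\limsup\ \mathbb P(\widehat{\mathcal S}\neq\emptyset)\le q\max\Big\{1,\frac{\Lambda}{1-\sigma^2/\tau^2}\Big\}.$$

*(b) Let $X$ have any law satisfying (1). Suppose training gives $\widehat\theta$ such that $\|\widehat\theta-\theta\|$ and $\mathbb E[((\widehat\theta-\theta)^\top X)^2\mid\widehat\theta]$ tend to zero in probability. If $q\Lambda>1$, then Algorithm 2, with constant critics and a clipped residual, selects a fraction $1-o_P(1)$ of the relevant features.*

The Group Lasso supplies such a $\widehat\theta$ for the design in (a) when $k(m+\log p)=o(n)$ [24]. Since $\tau$ can be arbitrarily large, $q\Lambda=1$ is the exact threshold for a power guarantee that covers all these designs. The maskability condition is a positive semidefiniteness constraint of the kind behind classical errors-in-variables bounds [23].

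Each single feature here is eventually maskable, so the discoveries in (b) are possible only because the FDR tolerates a fraction of errors. Part (a) also shows that a known floor is needed: as $\sigma\downarrow0$, the bound on the probability of making any discovery falls to $q$.

## 5 Conclusion and Limitations

A Gaussian noise floor is enough for finite-sample FDR control with arbitrary networks and no covariate model. In high dimensions, the maskable sets describe exactly what a valid procedure can discover, and mirror products identify them.

The results have several limitations. The floor must be known, and it must be variation in the features that drive the response. If $\sigma Z$ is pure measurement error, independent of $(W,Y)$, then every set is maskable. The margin $\Delta$ can be very small for weak and nearly linear signals, and we do not claim optimal sample sizes. The collections $\mathcal T_n$ are not computationally efficient, and we do not prove that gradient descent finds a witness. Our power and optimality results concern independent rows. The lagged null excludes feedback from the response to null features. We do not prove FDR control for the SHAP-based procedure of [1] itself, and we report no experiments.

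## Appendix

## A Algorithms

**Algorithm 1** Selection by Mirror Products

**Input:** Levels $0<\delta<q$, floor $\sigma$, training data and held-out rows.
**Output:** Selected features $\widehat{\mathcal S}$.

(a) From the training data, form a finite collection $\mathcal T$ of pairs $(S,g)$ with $|g|\le1$.

(b) Draw the mirror noise $\xi_t$ and compute each $\widehat M_S(g)$ on the held-out rows.

(c) Refute $S$ whenever $\widehat M_S(g)\le-\lambda$.

(d) Return the refuted singletons, or any other selection satisfying (2).

**Algorithm 2** Selection by Gradient Scores

**Input:** As in Algorithm 1.
**Output:** Selected features $\widehat{\mathcal S}$.

(a) From the training data, form $h$, the critics $g_j$ and the bounds $B_0,\dots,B_p$.

(b) Compute $\widehat\nu_1,\dots,\widehat\nu_p$ and $\widehat\eta$ on the held-out rows.

(c) Return $\{j:\widehat\nu_j\ge t_q\}$, with $t_q$ given by (5).

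## B Proofs of Theorems and Propositions

### B.1 Proof of Theorem 1

*(a) implies (b).* Use the representation in Definition 1. The two branches are $X'+\sigma(Z\pm\xi)_{[S]}$. The vectors $Z+\xi$ and $Z-\xi$ are i.i.d. and independent of $(X',Y')$. Hence
$$M_S(g)=\mathbb E\Big[\big(\mathbb E[g(X'+\sigma(Z+\xi)_{[S]},Y')\mid X',Y']\big)^2\Big]\ge0. \tag{6}$$

*(b) and (c) are equivalent.* Clearly (b) implies (c). Let $\mu$ be the common law of $(X\pm\sigma\xi_{[S]},Y)$. For $|g|,|g'|\le1$ we have $|M_S(g)-M_S(g')|\le2\|g-g'\|_{L^2(\mu)}$. Density and rescaling then give the converse.

*(b) implies (a).* Write $D=(X,Y)$ and $D^\pm=(X\pm\sigma\xi_{[S]},Y)$. The pair $(D^+,D^-)$ is exchangeable. So for a bounded complex function $g=g_1+ig_2$,
$$\mathbb E\big[g(D^+)\overline{g(D^-)}\big]=M_S(g_1)+M_S(g_2)\ge0 .$$
Let $\phi$ be the characteristic function of $D$, and put $\psi(t)=\phi(t)e^{\sigma^2\|t_S\|^2/2}$. For finitely many $t_a\in\mathbb R^{pm+1}$ and $c_a\in\mathbb C$, take
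$$g(d)=\sum_ac_a\,e^{\sigma^2\|t_{a,S}\|^2}e^{i\langle t_a,d\rangle}.$$
We have
$$\mathbb E\,e^{i\langle t_a,D^+\rangle-i\langle t_{a'},D^-\rangle}=\phi(t_a-t_{a'})\,e^{-\sigma^2\|t_{a,S}+t_{a',S}\|^2/2}.$$
The identity $\|u\|^2+\|u'\|^2-\frac12\|u+u'\|^2=\frac12\|u-u'\|^2$ now gives
$$0\le\mathbb E\big[g(D^+)\overline{g(D^-)}\big]=\sum_{a,a'}c_a\overline{c_{a'}}\,\psi(t_a-t_{a'}).$$
Thus $\psi$ is continuous and positive definite, with $\psi(0)=1$. By Bochner's theorem it is the characteristic function of some $(X',Y')$. The identity $\phi(t)=\psi(t)e^{-\sigma^2\|t_S\|^2/2}$ is Definition 1. ∎

### B.2 Proof of Theorem 2

We first record a form of Hoeffding's inequality. Let $A_1,\dots,A_n$ take values in an interval of length $\ell$, and suppose they are independent within each residue class modulo $b$. The overall mean $\overline A$ is the average of the $b$ class means. Convexity of the exponential and Hoeffding's lemma give
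$$\mathbb E\,e^{s(\overline A-\mathbb E\overline A)}\le e^{s^2\ell^2b/(8n)}\qquad(s\in\mathbb R).$$
Therefore
$$\mathbb P\big(\pm(\overline A-\mathbb E\overline A)\ge u\big)\le e^{-2nu^2/(b\ell^2)}. \tag{7}$$

Without changing the law of the observed data, generate the responses from their conditional law given the features outside $\mathcal S_0$. Let $\mathcal F$ be the $\sigma$-field generated by the training data and training randomness, the latent variables, the responses, and the features outside $\mathcal S_0$.

Under either scheme, conditionally on $\mathcal F$,
$$X_t=x'_t+\sigma Z_{t,[\mathcal S_0]}, \tag{8}$$
where $x_t'$ is fixed and $Z_t$ is standard Gaussian. Rows with indices congruent modulo $b$ are conditionally independent, since their windows are disjoint. The collection $\mathcal T$ and the responses are $\mathcal F$-measurable.

Take $(S,g)\in\mathcal T$ with $S\subseteq\mathcal S_0$. By (8) and (6), every summand of $\widehat M_S(g)$ has nonnegative conditional mean. By (7) with $\ell=2$,
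$$\mathbb P\big(\widehat M_S(g)\le-\lambda\mid\mathcal F\big)\le\delta/|\mathcal T|.$$
So with probability at least $1-\delta$ no subset of $\mathcal S_0$ is refuted, which means $\mathcal S_0\in\widehat{\mathcal N}$. By (2), the FDR is at most $(q-\delta)+\delta=q$.

For independent rows, condition only on training. Then $\widehat M_S(g)$ is an i.i.d. average with mean $M_S(g)$. Apply the lower-tail bound in (7) to pairs with $M_S(g)\ge0$, and the upper-tail bound to pairs with $M_S(g)\le-2\lambda$. Each pair fails with probability at most $\delta/|\mathcal T|$. Theorem 1 and a union bound give the second claim. ∎

### B.3 Proof of Theorem 3

*A representation of $Q$.* Take $(X',Y')$ from Definition 1. Comparing characteristic functions with (1) shows that $X'\overset d=W+\sigma Z_{[-S]}$. Let $K(\cdot\mid x')$ be a regular conditional law of $Y'$ given $X'$. Then $Q$ is the law of
$$X=W+\sigma Z,\qquad Y\sim K(\cdot\mid W_S,X_{-S}). \tag{9}$$

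*A random null law.* Draw a codebook $w=(w^1,\dots,w^N)$ of independent copies of $W$. Let $\widehat I(x_{-S})$ be the smallest index $a$ minimizing $\|x_{-S}-w^a_{-S}\|$. Define $Q_w$ by
$$I\sim\mathrm{Unif}[N],\qquad X=w^I+\sigma Z,\qquad Y\sim K\big(\cdot\mid w_S^{\widehat I(X_{-S})},X_{-S}\big).$$
For every codebook, $Q_w\in\mathcal Q_\sigma$, and the law of $Y$ given $X$ depends only on $X_{-S}$. All features in $S$ are therefore null under $Q_w$, and validity gives
$$\mathbb E_{Q_w}\mathrm{FDP}_S(\widehat{\mathcal S})\le q. \tag{10}$$

*Indistinguishability.* Draw one codebook, and then $n$ rows from $Q_w$ with indices $I_1,\dots,I_n$. Let $Y_t^\circ$ be drawn from $K(\cdot\mid w_S^{I_t},X_{t,-S})$, coupled to equal $Y_t$ whenever $\widehat I(X_{t,-S})=I_t$.

Condition on distinct values of the indices and average over the codebook. By (9), the rows $(X_t,Y_t^\circ)$ are then i.i.d. from $Q$. The indices fail to be distinct with probability at most $n^2/(2N)$.

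Given the codebook and $I=a$, the point $X_{-S}$ is at least as close to $w_{-S}^{a'}$ as to $w^a_{-S}$ with probability at most $\exp(-\|w^a_{-S}-w^{a'}_{-S}\|^2/(8\sigma^2))$. This is the Gaussian tail bound. Averaging over the codebook gives $\mathbb P(\widehat I\ne I)\le(N-1)\kappa_S$. Hence
$$\mathrm{TV}\big(\mathbb E_wQ_w^{\otimes n},\,Q^{\otimes n}\big)\le\frac{n^2}{2N}+n(N-1)\kappa_S .$$
With $N=\lceil\sqrt{n/\kappa_S}\rceil$, the right side is at most $2\sqrt{n^3\kappa_S}$. Average (10) over $w$ and use $0\le\mathrm{FDP}_S\le1$ to conclude.

Finally, each independent $N(0,\tau^2)$ coordinate has a latent difference $W_i-W_i'\sim N(0,2(\tau^2-\sigma^2))$. It contributes the factor $(1+(\tau^2-\sigma^2)/(2\sigma^2))^{-1/2}$ to $\kappa_S$, which gives (3). ∎

### B.4 Proof of Theorem 4

A set $S$ lies in $\mathcal N(Q_n)$ if and only if $S\cap[k]\in\mathcal N(Q_0)$. For one direction, drop the added coordinates in Definition 1. For the other, use that the added features are independent of the rest and satisfy (1).

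*Part (b).* For each $r$, enumerate a universal class on $\mathbb R^{rm+1}$ as $g_{r,1},g_{r,2},\dots$. Choose $r_n\to\infty$ with $r_n\log p_n=o(n)$.

Let $\mathcal T_n$ consist of all pairs $(S,g)$ of the following form. The function $g$ is some $g_{r,l}$ with $r,l\le r_n$, applied to the response and an ordered tuple of $r$ distinct features. The set $S$ is a subset of that tuple. Then $|\mathcal T_n|\le r_n^2(2p_n)^{r_n}$, so $\lambda\to0$ when $\delta=1/n$. No training data are needed.

By Theorem 1, each of the finitely many sets $S\subseteq[k]$ outside $\mathcal N(Q_0)$ has a witness $g_{k,l}$ with a fixed negative mirror product. For large $n$, all these pairs lie in $\mathcal T_n$ and their products are below $-2\lambda$. By Theorem 2, with probability at least $1-1/n$, all these sets are refuted and no maskable set is. On that event $\widehat{\mathcal N}=\mathcal N(Q_n)$.

*Part (a), sufficiency.* Let $\pi_n$ draw from $\pi$ with probability $1-\delta/q$, and return $\emptyset$ otherwise. Use $\pi_n$ if it satisfies (2), and return $\emptyset$ if it does not. This procedure is valid by Theorem 2. By (4), $\pi_n$ satisfies (2) whenever $\widehat{\mathcal N}=\mathcal N(Q_n)$. So the output converges in law to $\pi$.

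*Part (a), necessity.* Fix $S\in\mathcal N(Q_0)$. Inequality (3) with $d=(p_n-k)m$ gives $n^3\kappa_S\to0$. By Theorem 3, $\limsup\mathbb E\,\mathrm{FDP}_S(\widehat{\mathcal S})\le q$. Convergence in law gives (4). ∎

### B.5 Proof of Theorem 5 and Corollary 1

Fix a sub-feature of block $j$. Write $x=(u,r)$, where $u$ is that coordinate and $r$ collects all the others. Since $\{j\}$ is maskable, we may write the coordinate as $A+\sigma\zeta$, where $\zeta\sim N(0,1)$ is independent of $(A,R,Y)$ and $R$ denotes the other coordinates of $X$.

*Step 1: entire extensions.* Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and define
$$F_s(z)=\mathbb E\big[\varphi_\sigma(z-A)\,e^{isY}\mid R=r\big],\qquad\rho=F_0 .$$
Each $F_s$ is entire in $z$, and
$$|F_s(z)|\le C_0\,e^{(\operatorname{Im}z)^2/(2\sigma^2)},\qquad C_0=(2\pi\sigma^2)^{-1/2}. \tag{11}$$
On the real line, $\rho>0$ is the conditional density of the coordinate given $R=r$. The additive noise model shows that, for almost every $r$ and all rational $s$,
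$$F_s(u)=\rho(u)\,\phi_\varepsilon(s)\,e^{isf(u,r)}\qquad\text{for almost every real }u .$$
Fix such an $r$ and drop it from the notation.

Let $\mathcal R$ be the set of nonzero rationals $s$ with $\phi_\varepsilon(s)\neq0$. It is symmetric and unbounded, and it contains all sufficiently small nonzero rationals. For $s\in\mathcal R$, the function
$$H_s=\frac{F_s}{\phi_\varepsilon(s)\,\rho}$$
is meromorphic on $\mathbb C$ and equals $e^{isf}$ almost everywhere on $\mathbb R$.

*Step 2: $f$ is entire.* For every large integer $N$, the identity $H_{s/N}^N=H_s$ holds almost everywhere on $\mathbb R$, and hence on $\mathbb C$. The order of any zero or pole of $H_s$ is therefore divisible by every large $N$, so there are no zeros or poles. Thus $H_s=e^{isf_s}$ with $f_s$ entire. Since $|H_s|=1$ on $\mathbb R$, the function $f_s$ is real there.

If $s,s'\in\mathcal R$ and $as=a's'$ for nonzero integers $a,a'$, then $H_s^a=H_{s'}^{a'}$. Taking logarithmic derivatives gives $f_s'=f_{s'}'$. So all the $f_s$ differ from one entire function $\widetilde f$ by real constants.

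Consequently $e^{is(f-\widetilde f)}$ is almost everywhere constant on $\mathbb R$ for each small rational $s$. This forces $f-\widetilde f$ to be almost everywhere constant. After absorbing the constant, $f$ agrees almost everywhere with
$$\widetilde f(z)=\sum_{l\ge0}a_lz^l,\qquad a_l\in\mathbb R .$$

*Step 3: growth.* We have $|H_s(z)|=e^{-s\operatorname{Im}\widetilde f(z)}$. Apply (11) to both $s$ and $-s$ to get
$$|\phi_\varepsilon(s)|\,|\rho(z)|\le C_0\exp\Big(\frac{(\operatorname{Im}z)^2}{2\sigma^2}-|s|\,|\operatorname{Im}\widetilde f(z)|\Big).$$
Take logarithms and average over the circle $|z|=t$.

The average of $\log|\rho|$ is at least $\log\rho(0)$, by subharmonicity. The average of $(\operatorname{Im}z)^2$ is $t^2/2$. For $l\ge1$,
$$a_lt^l=\frac1\pi\int_0^{2\pi}\operatorname{Im}\widetilde f(te^{i\vartheta})\sin(l\vartheta)\,d\vartheta ,$$
so the average of $|\operatorname{Im}\widetilde f|$ is at least $|a_l|t^l/2$. Hence, for all $s\in\mathcal R$, $t>0$ and $l\ge1$,
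$$\log|\phi_\varepsilon(s)|\le\log\frac{C_0}{\rho(0)}+\frac{t^2}{4\sigma^2}-\frac{|s||a_l|t^l}{2}. \tag{12}$$
Letting $t\to\infty$ gives $a_l=0$ for $l\ge3$, and $|s||a_2|\le1/(2\sigma^2)$. Since $\mathcal R$ is unbounded, $a_2=0$. This proves (i).

*Step 4: the noise.* Suppose $a_1=0$ for every sub-feature of block $j$ and almost every $r$. Then $f$ is almost everywhere a function of $x_{-j}$, and $j$ is null. So $a_1\neq0$ for some sub-feature and some admissible $r$. Take $l=1$ and $t=\sigma^2|sa_1|$ in (12) to obtain
$$|\phi_\varepsilon(s)|\le\frac{C_0}{\rho(0)}\,e^{-\sigma^2a_1^2s^2/4}\qquad(s\in\mathcal R).$$
By continuity this holds for all real $s$, which is (ii). ∎

*Corollary 1.* The marginal law of $X_D$ satisfies (1). Apply the argument above to the fixed law of $(X_D,Y)$. It shows that no singleton in $D$ is maskable. Each therefore has a fixed witness that reads only $(X_D,Y)$, and this witness lies in $\mathcal T_n$ for large $n$. The features outside $D$ are null and hence maskable. Theorem 2 gives $\widehat{\mathcal S}=D=\mathcal S_1$ with probability at least $1-1/n$ for large $n$. ∎

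### B.6 Proof of Proposition 1 and Theorem 6

**Lemma 1.** *For every fixed $x'$ and every set $S$, the vector $X=x'+\sigma Z_{[S]}$ satisfies*
$$\sum_{j\in S}\mathbb E\,T_j(h,g_j)(X)\le\mathbb E\,h(X)^2 .$$

*Proof.* Let $G=(g_j)_{j\in S}$, viewed as a vector field in $x_S$. Put $\mathsf d=\sigma^{-1}\langle Z_S,G\rangle-\operatorname{div}G$. Gaussian integration by parts and the standard variance formula for the divergence [25, Section 1.3] give
$$\mathbb E[h\,\mathsf d]=\mathbb E\langle\nabla_Sh,G\rangle,\qquad\mathbb E\,\mathsf d^2=\sigma^{-2}\mathbb E\|G\|^2+\mathbb E\operatorname{tr}\big[(\nabla_SG)^2\big].$$
The trace is at most $\|\nabla_SG\|_F^2\le\sum_{j\in S}\|\nabla g_j\|_F^2$. So the left side of the lemma is at most $2\mathbb E[h\,\mathsf d]-\mathbb E\,\mathsf d^2$, which is at most $\mathbb Eh^2$. ∎

*Proposition 1.* The constant critic $g_j=\sigma^2\mathbb E\nabla_jf$ gives the first inequality. If $\nabla_jf$ is not identically zero, some smooth compactly supported critic has $\mathbb E\langle g_j,\nabla_jf\rangle>0$, because $X$ has a positive density. A small multiple of it has a positive expected score.

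For the last claim, condition on $(W,X_{-\mathcal S_0})$. Then $f^*(X)$ is a constant $c$, and Lemma 1 applies to $h=f-c$ and $S=\mathcal S_0$. Take expectations, and then take the supremum over each critic separately. ∎

*Theorem 6.* Use the $\sigma$-field $\mathcal F$ from Section B.2. Put $\bar\nu_j=\mathbb E[\overline{T_j}\mid\mathcal F]$ and $\bar\eta=\mathbb E[\overline{h^2}\mid\mathcal F]$. By (8) and Lemma 1, applied row by row,
$$\sum_{j\in S}\bar\nu_j\le\bar\eta\qquad\text{for every }S\subseteq\mathcal S_0 .$$
By (7) and a union bound, with probability at least $1-\delta$ we have $\widehat\eta\ge\bar\eta$ and $\widehat\nu_j\le\bar\nu_j$ for all $j$. On this event, if $t_q<\infty$,
$$t_q\,|\widehat{\mathcal S}\cap\mathcal S_0|\le\sum_{j\in\widehat{\mathcal S}\cap\mathcal S_0}\bar\nu_j\le\widehat\eta\le(q-\delta)\,t_q\,|\widehat{\mathcal S}| .$$
So the false discovery proportion is at most $q-\delta$ on this event, and the FDR is at most $q$. ∎

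### B.7 Proof of Theorem 7

*Part (a).* Let $\Gamma$ be the covariance of $(X,Y)$, and let $\Pi_S$ be the projection onto the coordinates in $S$. The function $\psi$ of Section B.1 is $\exp(-t^\top(\Gamma-\sigma^2\Pi_S)t/2)$. It is a characteristic function exactly when $\Gamma\succeq\sigma^2\Pi_S$, or equivalently $\sigma^2(\Gamma^{-1})_{SS}\preceq I$. Since
$$(\Gamma^{-1})_{SS}=\tau^{-2}I+\theta_S\theta_S^\top/v,$$
this is the stated condition.

Put $\gamma=\min\{1,(1-\sigma^2/\tau^2)/\Lambda\}$ and $d=\lceil\sqrt{(p-k)\log n}\rceil$. Then $d/\log n\to\infty$ and $d/(p-k)\to0$. Independently of the data, choose uniformly random subsets $L\subseteq\mathcal S_1$ of size $\lfloor\gamma k\rfloor$ and $J\subseteq\mathcal S_0$ of size $d$.

The set $S=L\cup(\mathcal S_0\setminus J)$ is always maskable. Its complement contains $J$, so (3) gives $n^3\kappa_S\to0$ uniformly over these sets. Every feature belongs to $S$ with probability at least $\gamma-o(1)$. Averaging Theorem 3 over $(L,J)$ gives
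$$(\gamma-o(1))\,\mathbb P(\widehat{\mathcal S}\ne\emptyset)\le q+o(1),$$
which is the claimed bound.

*Part (b).* Take $\delta=1/n$, so that $\lambda'\to0$. Set
$$B_0=(\lambda')^{-1/4},\qquad e=\widehat\theta^\top x-y,\qquad h=B_0\tanh(e/B_0),\qquad g_j=\sigma^2\widehat\theta_j .$$
Then
$$T_j=\sigma^2\|\widehat\theta_j\|^2\big(1-2\tanh^2(e/B_0)\big),$$
so we may take $B_j=\sigma^2\|\widehat\theta_j\|^2$.

Markov's inequality and the law of large numbers give $\overline{e^2}\to v$ in probability. Since $|\tanh u|\le|u|$, it follows that $\widehat\eta\le v+o_P(1)$. It also follows that $\widehat\nu_j=c_n\sigma^2\|\widehat\theta_j\|^2$, where $c_n$ does not depend on $j$ and tends to one in probability.

Fix $\epsilon\in(0,1)$ with $(1-\epsilon)^2q\Lambda>1$. The number of relevant blocks with $\|\widehat\theta_j\|<(1-\epsilon)\|\theta\|/\sqrt k$ is at most
$$\frac{k\,\|\widehat\theta-\theta\|^2}{\epsilon^2\|\theta\|^2}=o_P(k).$$
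All the other relevant blocks have $\widehat\nu_j\ge t$, where $t=c_n(1-\epsilon)^2\Lambda v/k$. Therefore
$$(q-\delta)\,t\,\#\{j:\widehat\nu_j\ge t\}\ \ge\ (1-\epsilon)^2q\Lambda v-o_P(1),$$
and the right side exceeds $\widehat\eta$ with probability tending to one. On that event, the smallest score that is at least $t$ satisfies the condition in (5). So every block with $\widehat\nu_j\ge t$ is selected, and these include a fraction $1-o_P(1)$ of $\mathcal S_1$. ∎
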